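# Exact Maximin Power of Signed-Rank Tests for High Dimensional Location under Normal Scale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse norm sign test of Feng (2015) uses a single weight function for all radial distributions. It is modelled on signed-rank tests, but gives up their invariance. We show that this invariance cannot be restored without losing power, and we compute the loss. Consider $n$ observations from a $p$-variate normal scale mixture with known scatter, whose scale satisfies $E\sigma^{-4}\le\kappa(E\sigma^{-2})^2$. Let $L=\log\kappa\to\infty$, $L^2=o(p)$ and $\kappa L^2=o(n)$. Measure the signal $\delta$ so that the inverse norm test has power $\Phi(-z_\alpha+\delta)$. At the respective critical signal levels, the asymptotic maximin power is $\Phi(-z_\alpha+4\delta/L)$ for score tests satisfying Noether's condition, $\Phi(-z_\alpha+\delta\sqrt{2/L})$ for pairwise score tests, and $\Phi\{-z_\alpha+16\delta^3/(3L\log L)\}$ for arbitrary signed-rank tests. The last value is also the maximin power over all tests when the norms are recorded on an unknown increasing scale.

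**Keywords:** High-dimensional data; Maximin power; Signed ranks; Spatial sign.

## 1 Introduction

Many tests for a high dimensional location vector are built from inner products between observations. Chen and Qin (2010) use the raw data, and Wang, Peng and Li (2015) use spatial signs. Feng (2015) placed both in a family of weighted sign tests and found that the inverse norm is the best weight, whatever the elliptical distribution. This result was developed by Feng, Liu and Ma (2021) and is reviewed in Feng (2026, Section 2.6.4).

That family was derived from the tests of Hallin and Paindaveine (2002), which weight each sign by a score of the *rank* of its norm. Signed-rank tests are distribution-free and unaffected by increasing transformations of the norms. In fixed dimension their best score depends on the density. Since the best weight no longer depends on the density in high dimension, one may hope that a single signed-rank test is then optimal as well. Paindaveine and Verdebout (2016) and Chakraborty and Chaudhuri (2017) obtain limit theorems for particular sign and spatial rank tests in growing dimension. We know of no bound in this setting that covers all signed-rank tests.

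In this article we give such bounds and construct tests that attain them. We work with normal scale mixtures and known scatter. These include every elliptical family used as an example by Feng (2015). We first show that no signed-rank test matches the inverse norm test at two mixing laws, with finite $E\sigma^{-4}$, that differ by more than a scale factor. We then let the bound $\kappa$ in Feng's moment condition grow, with $L=\log\kappa$, $L^2=o(p)$ and $\kappa L^2=o(n)$. To reach a given power in the worst case, the squared location must be multiplied by a factor of order $L$ for score tests, $L^{1/2}$ for pairwise score tests, and $(L\log L)^{1/3}$ for the best signed-rank test. All three constants are determined.

Choosing scores by a maximin criterion goes back to Gastwirth (1966). Our proofs reduce the problem to detecting a covariance spike with a monotone eigenvector. Yi and Neykov (2020) study the estimation of such an eigenvector. Wei, Wainwright and Guntuboyina (2019) show that a monotone *mean* in $\mathbb R^n$ has squared detection radius of order $\sqrt{\log n}$, so the cube root is absent from that problem. From Butucea and Ingster (2013), who treat submatrix detection, we take the combination of a sum test with a scan test and the truncated second moment method. Here the spike has no prescribed sparsity or shape, and the constant $16/3$ comes from finding its least favourable profile.

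## 2 Maximin Signed-Rank Test

### 2.1 High Dimensional Score Tests

After standardizing by the known scatter matrix, we observe
$$X_i=\theta+\sigma_iZ_i,\qquad i=1,\dots,n,$$
where the $Z_i\sim N(0,I_p)$ and the positive scales $\sigma_i\sim F$ are all independent. We test $H_0:\theta=0$ at a fixed level $\alpha\in(0,1)$, and $z_\alpha$ is the upper normal quantile. Put
$$\nu_l=E\sigma^{-l},\qquad \mathcal F_\kappa=\{F:\nu_4\le\kappa\nu_2^2<\infty\},\qquad \Delta=\frac{n\nu_2|\theta|^2}{\sqrt{2p}}.$$
For the inverse norm weight, the moment condition of Feng (2015) says that $\kappa$ is bounded.

Let $r_i=|X_i|$ and $U_i=X_i/r_i$. Let $U_{(1)},\dots,U_{(n)}$ be the signs listed by increasing norm. A *signed-rank test* is a function $\varphi(U_{(1)},\dots,U_{(n)})\in[0,1]$. By exchangeability, every test based on the signs and the ranks of the norms has the power function of such a test. Under $H_0$ the $U_{(i)}$ are independent and uniform on the sphere. We evaluate a test by
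$$\beta_F(\varphi,\delta)=\inf_{\theta:\ \delta\le\Delta\le2\delta}E_{\theta,F}\,\varphi,\qquad \beta(\varphi,\delta)=\inf_{F\in\mathcal F_\kappa}\beta_F(\varphi,\delta).$$

For a symmetric matrix $A$ with zero diagonal and Frobenius norm $\|A\|_F=1$, let
$$T_A=\sqrt{p/2}\,\sum_{i\ne j}A_{ij}U_{(i)}^TU_{(j)}.$$
For deterministic $A$, the *pairwise score test* rejects when $T_A$ exceeds its upper null $\alpha$ quantile. A *score test* has $A_{ij}\propto a_ia_j$ for unit vectors $a$ satisfying Noether's condition $\max_i a_i^2\to0$. This is the Hallin–Paindaveine form with known scatter and the diagonal terms removed.

The random choice $A_{ij}\propto r_{(i)}^{-1}r_{(j)}^{-1}$ gives Feng's statistic, divided by its null standard deviation given the norms. For $\Delta$ in compact subsets of $(0,\infty)$, its power is
$$\Phi(-z_\alpha+\Delta)+o(1). \tag{1}$$
Appendix B checks that (1) holds uniformly over $\mathcal F_\kappa$ when $\kappa=o(n)$ and $p\to\infty$.

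For two mixing laws, define
$$g_F(u)=\frac1{F^{-1}(u)},\qquad \rho(F,F')=\frac{\big(\int_0^1 g_Fg_{F'}\big)^2}{\int_0^1g_F^2\int_0^1g_{F'}^2}.$$
Then $\rho<1$ unless $F'$ is a rescaling of $F$.

**Theorem 1.** *Let $n,p\to\infty$, fix $\delta>0$, and let $\varphi_n$ be signed-rank tests of level $\alpha$.*

*(i) Let $F,F'$ be fixed laws with finite $\nu_4$. If $\liminf\beta_F(\varphi_n,\delta)\ge\Phi(-z_\alpha+\delta)$, then for every $\delta'>0$,*
$$\limsup\beta_{F'}(\varphi_n,\delta')\le\Phi\{-z_\alpha+\rho(F,F')\delta'\}.$$

*(ii) For each $\epsilon>0$ there are two-point laws $F_1,\dots,F_M$, depending only on $\delta$ and $\epsilon$, such that $\limsup\min_j\beta_{F_j}(\varphi_n,\delta)\le\alpha+\epsilon$.*

Thus the worst-case loss is unbounded even over fixed two-component normal mixtures. To find its size, we impose the following conditions.

- (C1) $\kappa=\kappa_n\to\infty$, and $L=\log\kappa$.
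- (C2) $L^2=o(p)$ and $\kappa L^2=o(n)$.

The bound $\kappa$ may grow arbitrarily slowly. It may also be as large as $n/(\log n)^3$, in which case $L\sim\log n$ and any $p\gg(\log n)^2$ is allowed.

Let $k_0=\lceil n/(\kappa L)\rceil$, and define the scores
$$a_i^\circ=\begin{cases}k_0^{-1/2},&i\le k_0,\\ \sqrt i-\sqrt{i-1},&i>k_0,\end{cases}\qquad a^*=a^\circ/|a^\circ|.$$
Let $B$ be symmetric, with $B_{ij}=1/(j-1)$ for $i<j$ and $j>k_0$, and with all entries not so determined equal to zero.

**Theorem 2.** *Assume (C1)–(C2) and fix $c>0$.*

*(i) If $4\delta/L\to c$, every sequence of score tests satisfies $\limsup\beta(\varphi_n,\delta)\le\Phi(-z_\alpha+c)$. The scores $a^*$ attain this limit.*

*(ii) If $\delta\sqrt{2/L}\to c$, every sequence of pairwise score tests satisfies the same bound. The matrix $B/\|B\|_F$ attains it.*

### 2.2 High Dimensional Maximin Test

A nonlinear test does better. Draw auxiliary independent $\chi_p$ variables $\chi_1,\dots,\chi_n$, and let $V$ be the $n\times p$ matrix with rows $\chi_iU_{(i)}^T$. Under $H_0$ its entries are independent standard normal. For $a\in\mathbb R^n$ put
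$$q(a)=\frac{|V^Ta|^2-p|a|^2}{\sqrt{2p}}.$$

Let $D=\lceil(\log L)^{1/4}\rceil$. Divide the ranks in $(k_0,n]$ into *cells* $(k_0e^{(l-1)/D},k_0e^{l/D}]$. For each *offset* $h\in\{0,\dots,D-1\}$, group the cells into *blocks* $(k_0e^{h+(j-1)D},k_0e^{h+jD}]\cap(k_0,n]$, $j\ge0$. A block has at most $D^2$ cells. For large $n$, an offset has at most $L$ nonempty blocks.

For each set of at most $k$ blocks with a common offset, consider the unit vectors supported on these blocks and constant on cells. Choose a $1/D$-net of this sphere with at most $(3D)^{kD^2}$ points. Let $\mathcal N_k$ be the union of these nets, so that
$$|\mathcal N_k|\le D\,(eL/k)^k(3D)^{kD^2}. \tag{2}$$
Put $x_k=\log(L|\mathcal N_k|)$. We reject $H_0$ in either of two cases:

- $q(a^*)$ exceeds its upper null quantile of order $\alpha-L^{-1/3}$;
- $q(a)>\sqrt{2x_k}+x_k\sqrt{2/p}$ for some $k\le L^{2/3}$ and $a\in\mathcal N_k$.

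Averaging over the $\chi_i$ gives a signed-rank test $\varphi_n^*$. It depends on $\kappa$, but not on $F$ or $\delta$.

**Theorem 3.** *Assume (C1)–(C2), and suppose that*
$$\frac{16\,\delta^3}{3L\log L}\to c\in(0,\infty).$$
*Every sequence of signed-rank tests of size at most $\alpha+o(1)$ satisfies*
$$\limsup\beta(\varphi_n,\delta)\le\Phi(-z_\alpha+c).$$
*The test $\varphi_n^*$ has level $\alpha$ for large $n$, and $\beta(\varphi_n^*,\delta)\to\Phi(-z_\alpha+c)$.*

Informally, the information may be spread over any of about $L$ logarithmic scales of ranks. If it occupies $N$ of them, the scan needs $\delta^2\asymp N\log L$, whereas $q(a^*)$ needs $\delta\asymp L/N$. Balancing the two gives the cube root. In the least favourable mixtures, the $j$th strongest scale has amplitude essentially proportional to $j^{-1/4}$.

## 3 Examples

Take $F$ to be a point mass in Theorem 1(i). Then $\rho(F,F')=\nu_1^2/\nu_2$, with the moments computed under $F'$. This is the efficiency of the ordinary sign test relative to the inverse norm test. Hence a signed-rank test that is optimal for normal data loses the whole improvement that Feng (2015) obtained over the sign test.

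Table 1 evaluates the bound. Its entries come from the formula, not from simulation. Here $MN(\pi,10)$ has $\sigma=10$ with probability $\pi$ and $\sigma=1$ otherwise.

**Table 1.** Asymptotic bound at level 5% for a signed-rank test that is optimal under normality, at the signal where the inverse norm test has power 80%.

| | $t_3$ | $t_4$ | $MN(0.2,10)$ | $MN(0.8,10)$ |
|---|---|---|---|---|
| $\rho$ | 0.85 | 0.88 | 0.84 | 0.38 |
| Power bound (%) | 68 | 71 | 67 | 24 |

## 4 Discussion

The universal weight of Feng (2015) relies on the ratios between norms, which ranks discard. The loss is due to invariance rather than to exact validity, since sign changes calibrate the inverse norm test exactly.

Our upper bounds on power persist over any larger family of distributions, for tests based on the same signs and ranks. We have proved attainability only for normal scale mixtures with known scatter, and the maximin power over all elliptical laws may be smaller. The rates are logarithmic and $\varphi_n^*$ requires a combinatorial search, so we regard this test mainly as a proof that the bound is sharp.

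## Appendix A: Unknown Radial Scale

Suppose that we observe only $Y_i=H(r_i)U_i$, where $H:(0,\infty)\to(0,\infty)$ is unknown and strictly increasing. Under $H_0$ the data are still spherically symmetric. Signed-rank tests are unaffected by $H$, and no other test can improve on them.

**Theorem 4.** *Assume the conditions of Theorem 3. Let $\varphi_n(Y_1,\dots,Y_n)$ be arbitrary tests having level $\alpha$ for every $H$ and $F\in\mathcal F_\kappa$. Their smallest power over $H$, $F\in\mathcal F_\kappa$ and $\delta\le\Delta\le2\delta$ is at most $\Phi(-z_\alpha+c)+o(1)$. The test $\varphi_n^*$ attains this bound.*

## Appendix B: Technical Details

We argue along arbitrary sequences $(\theta_n,F_n)$, so the conclusions are uniform. We use the inequality of Laurent and Massart (2000),
$$P\{(\chi_p^2-p)/\sqrt{2p}>\sqrt{2x}+x\sqrt{2/p}\}\le e^{-x}. \tag{3}$$
For $Y\sim N(be,I_p)$ with $|e|=1$ and $b\ge0$, we also use the identity $E(Y/|Y|)=be\,E\{\chi^2_{p+2}(b^2)\}^{-1/2}$ (Judge and Bock, 1978). Jensen's inequality and $E(\chi^2_{p+2})^{-1}=1/p$ give
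$$E(\sqrt p\,Y/|Y|)=(1-\tau)be,\qquad 0\le\tau\le(2+b^2)/(2p). \tag{4}$$

Write $e=\theta/|\theta|$, $t_i=|\theta|/\sigma_{(i)}$ and $w=t/|t|$, where $\sigma_{(1)}\le\dots\le\sigma_{(n)}$. Let $Z$ be an $n\times p$ standard Gaussian matrix.

**Lemma 1.** *Suppose $F\in\mathcal F_\kappa$, $p\to\infty$ and $\Delta^2/p+\kappa(1+\Delta^2)/n\to0$. Given $(\sigma_i,r_i)_{i\le n}$, the total variation distance between the laws of $V$ and $te^T+Z$ tends to zero in probability. Moreover,*
$$|t|^2=\Delta\sqrt{2p}\,\{1+o_p(1)\},\qquad \sum t_i^4=o_p(p),\qquad \sum w_i^4=O_p(\kappa/n).$$

*Proof.* The last three claims follow from $E|t|^2=\Delta\sqrt{2p}$ and $E\sum t_i^4\le2p\kappa\Delta^2/n$.

In the original order of the sample, put $\tilde t_i=|\theta|/\sigma_i$, $\xi_i=r_i/(\sigma_i\sqrt p)$, $b_i=\tilde t_i\xi_i$ and $d_i=\tilde t_i/\xi_i$. Conditionally, the $U_i$ are independent, with densities proportional to $\exp(\sqrt p\,b_ie^Tu)$. The normalizing constant relative to the uniform law is at most $\exp(b_i^2/2)$. By (4), for an independent $\chi_p$ variable $\chi$,
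$$\mathrm{KL}\{N(b_ie,I_p)\,\|\,\mathcal L(\chi U_i)\}\le b_i^2-b_i^2(1-\tau)\le b_i^2(2+b_i^2)/(2p).$$
On the event $\sum t_i^4\le p$, the moments $E(\xi_i^4\mid\sigma_i)$ are bounded. The sum of these divergences is therefore $o_p(1)$.

Since $d_i=\sqrt p|\theta|/r_i$, ordering by increasing norm puts $d$ in decreasing order. Sorting is a contraction in Euclidean distance, and $|d_i-\tilde t_i|\le|d_i-b_i|$. Hence the reordered vectors $d$ and $b$ are within $|b-d|$ and $2|b-d|$ of $t$, respectively. Finally,
$$E\{(\xi_i-\xi_i^{-1})^2\mid\sigma_i\}\le\tilde t_i^2/p+2/(p-2),$$
so $|b-d|=o_p(1)$. Pinsker's inequality completes the proof. $\square$

We may therefore take $V=te^T+Z$, with $U_{(i)}$ the direction of row $V_i$. Since $|t|^2=o_p(p)$, every unit vector $a$, possibly depending on $t$, satisfies
$$q(a)=\Delta\langle a,w\rangle^2\{1+o_p(1)\}+(\chi^2_p-p)/\sqrt{2p}+o_p(1), \tag{5}$$
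where the chi-squared variable is independent of $t$.

**Lemma 2.** *Under the assumptions of Lemma 1,*
$$P(T_A>x)=E\,\Phi\big(-x+t^TAt/\sqrt{2p}\big)+o(1),$$
*uniformly in $x$ and $A$. The matrix $A$ may depend on the norms.*

*Proof.* Condition on $(\sigma_i,r_i)_{i\le n}$. We may assume $|t|^2=o(p)$ and $\max t_i^2=o(\sqrt p)$. Put $W_i=\sqrt pV_i/|V_i|$.

By (4), $|E(V_i-W_i)|=t_i\,o(p^{-1/2})$. Also $E(1-\sqrt p/|V_i|)^4=O(p^{-2})$. By Cauchy–Schwarz, the covariance of $V_i-W_i$ has operator norm $O\{(1+t_i^2)/p\}=o(1)$. The vectors $V_i+W_i$ thus have bounded covariances, and their means have norm at most $2t_i$. By symmetry of $A$,
$$\sum_{i\ne j}A_{ij}V_i^TV_j-\sqrt{2p}\,T_A=\sum_{i\ne j}A_{ij}(V_i-W_i)^T(V_j+W_j).$$
The right side has mean $o(|t|^2/\sqrt p)=o(\sqrt p)$. In its Hoeffding decomposition, the linear part has variance $O(|t|^2)=o(p)$, and the degenerate part has variance $o(p)$. Consequently
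$$T_A=\frac{t^TAt+2t^TAZe+\sum_{k\le p}z_k^TAz_k}{\sqrt{2p}}+o_p(1),$$
where the $z_k$ are the columns of $Z$. The middle term contributes $o_p(1)$. The variables $z_k^TAz_k/\sqrt2$ are i.i.d. with mean zero, variance one and fourth moment at most 15. The Berry–Esseen theorem applies. $\square$

In particular, the null quantiles of $T_A$ converge to $z_\alpha$. Lemma 2 also gives (1). Indeed, the proof of Lemma 1 shows that the unit vector proportional to $(r_{(i)}^{-1})$ is within $o_p(1)$ of $w$, and $\max w_i=o_p(1)$.

For the upper bounds on power, put $\delta_+=(1+p^{-1/4})\delta$ and $\gamma=\delta_+\sqrt{2/p}$. Let $P_v$ be the law under which the columns of $V$ are independent $N(0,I_n+\gamma vv^T)$, and let $\Lambda_v=dP_v/dP_0$. Under $P_v$,
$$q(a)=\delta_+\langle a,v\rangle^2+(|a|^2+\gamma\langle a,v\rangle^2)(\chi_p^2-p)/\sqrt{2p}. \tag{6}$$
For bounded $v,v'$ and $\gamma\to0$, Gaussian integration gives
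$$\log\Lambda_v=\frac{\delta_+q(v)}{1+\gamma|v|^2}-\frac{\delta_+^2|v|^4}{2}+O\Big(\frac{\delta^3}{\sqrt p}\Big),\qquad E_0\Lambda_v\Lambda_{v'}=(1-\gamma^2\langle v,v'\rangle^2)^{-p/2}. \tag{7}$$
Write $s=(n\nu_2)^{-1/2}(\sigma_{(i)}^{-1})_{i\le n}$.

**Lemma 3.** *Let $\delta$ be bounded away from zero, and let the assumptions of Lemma 1 hold for $\Delta\le2\delta$. Suppose $\delta|s-v|\to0$ in probability, for deterministic vectors $v$ with $|v|\le2$. Then there is a prior on $\{\theta:\delta\le\Delta\le2\delta\}$ under which every signed-rank test has average power $E_v\varphi+o(1)$, uniformly in $\varphi$.*

*Proof.* Take $\theta\sim N\{0,\gamma(n\nu_2)^{-1}I_p\}$. Then $\Delta=\delta_+\chi_p^2/p$ lies in $[\delta,2\delta]$ with probability tending to one, so conditioning on this event has vanishing effect. In the Gaussian model of Lemma 1, the law of $V$ given $s$ is $P_s$. Its Kullback–Leibler divergence from $P_v$ is
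$$O(p\gamma^2\|ss^T-vv^T\|_F^2)=O_p(\delta^2|s-v|^2)=o_p(1).\qquad\square$$

Let $f_k=k^{-1/2}(1,\dots,1,0,\dots,0)^T$, with $k$ nonzero entries. Then
$$\langle f_k,f_l\rangle=e^{-|\log k-\log l|/2}.$$
Under (C1)–(C2), set $G=(\log L)^2$ and $n_*=\lceil ne^G/\kappa\rceil$. Call a quantity *negligible* if it is $O(L^{-b})$ for every $b$.

**Lemma 4.** *Let $v=\sum_j\mu_jf_{n_j}$, where $\mu_j\ge0$, $\sum\mu_j\le L$, $n_*\le n_j\le n$, and $|v|-1$ is negligible. Define $F_v$ by $1/\sigma=v_I+e^{-G}/\sqrt n$, with $I$ uniform on $\{1,\dots,n\}$. Then $F_v\in\mathcal F_\kappa$ for large $n$, and $E|s-v|$ is negligible under $F_v$.*

*Proof.* The quantity $n\nu_2-1$ is negligible, and
$$\nu_4/\nu_2^2\le\max\sigma^{-2}/\nu_2=O(nL^2/n_*)+o(1)=o(\kappa).$$
Apart from the added constant, the decreasingly sorted sample of $1/\sigma$ is $\sum_j\mu_jn_j^{-1/2}1_{[1,N_j]}$, where $N_j\sim\mathrm{Bin}(n,n_j/n)$. Its expected distance from $v$ is at most $\sum_j\mu_jn_j^{-1/4}\le Le^{-G/4}$. $\square$

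### B1: Proof of Theorem 1

For fixed $F$, the empirical quantile function of $1/\sigma$ converges in $L^2$. Hence $|s-a_F|\to0$ in probability, where $a_F$ is the normalized vector of the averages of $g_F$ over the intervals $((i-1)/n,i/n)$. Also $\langle a_F,a_{F'}\rangle^2\to\rho(F,F')$.

(i) Lemma 3 and (7) show that
$$E_0\big[\varphi_n\exp\{\delta q(a_F)-\delta^2/2\}\big]\ge\Phi(-z_\alpha+\delta)-o(1).$$
Let $\psi_n=1\{q(a_F)>z_\alpha\}$. Since $q(a_F)$ is asymptotically standard normal under $P_0$,
$$E_0|\psi_n-\varphi_n|\,\big|e^{\delta q(a_F)}-e^{\delta z_\alpha}\big|=E_0(\psi_n-\varphi_n)\big(e^{\delta q(a_F)}-e^{\delta z_\alpha}\big)\le o(1).$$
Thus $E_0|\psi_n-\varphi_n|\to0$. Now define $P_{a_{F'}}$ with $\delta'$ in place of $\delta$. By (7), its likelihood ratio is bounded in $L^2(P_0)$, so $\varphi_n$ and $\psi_n$ have the same limiting power under it. By (6), that power is $\Phi(-z_\alpha+\rho\delta')$. Apply Lemma 3 once more.

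(ii) Under $F_j$, let $1/\sigma$ equal $1$ with probability $u^j$ and $u^M$ otherwise. For $j\ne l$, $\rho(F_j,F_l)\to0$ as $u\to0$. By (7),
$$E_0\Big(M^{-1}\sum_j\Lambda_{a_{F_j}}-1\Big)^2\to M^{-2}\sum_{j,l}\big(e^{\delta^2\rho(F_j,F_l)}-1\big).$$
Choose $M$ large and then $u$ small, so that this limit is at most $\epsilon^2$. Cauchy–Schwarz and Lemma 3 finish the proof. $\square$

### B2: Proof of Theorem 2

*Upper bounds on power.* For $n_*\le k\le n$, take the law $F_{f_k}$ and $\Delta=\delta$. By Lemmas 2 and 4, the power is $\Phi(-z_\alpha+\delta f_k^TAf_k)+o(1)$.

Let $\omega_k\propto1/k$ be probability weights on this range, and put $M=\sum\omega_kf_kf_k^T$. The normalizing sum $\sum1/k$ is asymptotic to $L$. Since
$$\sum_l l^{-1}\langle f_k,f_l\rangle\le4,\qquad \sum_l l^{-1}\langle f_k,f_l\rangle^2\le2,$$
we obtain
$$\|M\|_{\rm op}\le\{4+o(1)\}/L,\qquad \|M\|_F^2\le\{2+o(1)\}/L.$$
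Now $\min_kf_k^TAf_k\le\operatorname{tr}(AM)\le\|M\|_F$. For a score test,
$$\operatorname{tr}(AM)\le a^TMa\Big/\Big(1-\sum a_i^4\Big)^{1/2}\le\{4+o(1)\}/L.$$
These inequalities give both bounds.

*Attainability.* By Lemma 1,
$$\sum_{i\le k_0}w_i^2\le\Big(k_0\sum w_i^4\Big)^{1/2}=o_p(1).$$
Put $\bar w_i=w_{\max(i,k_0)}$. This vector is decreasing and nonnegative, so $\bar w=\sum_{k\ge k_0}\mu_kf_k$ with $\mu_k\ge0$. Define $m(w)=\sum\mu_k$. Then $m(w)\ge|\bar w|=1-o_p(1)$.

We have $\langle a^\circ,f_k\rangle=1$ for $k\ge k_0$, and $|a^\circ|^2\sim L/4$. As $w\ge\bar w$ coordinatewise,
$$\langle a^*,w\rangle^2\ge\{4+o(1)\}\,m(w)^2/L. \tag{8}$$
Moreover $\max a_i^{*2}=O\{1/(k_0L)\}=o(L^{-2})$, so removing the diagonal has vanishing effect. Lemma 2 proves (i).

For (ii), monotonicity gives
$$w^TBw\ge2\sum_{j>k_0}w_j^2=2-o_p(1),$$
while $\|B\|_F^2\sim2L$. Apply Lemma 2 again. $\square$

### B3: Proof of Theorem 3, Attainability

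By (3), the scan rejects under $H_0$ with probability at most $L^{2/3}/L$. Hence $\varphi_n^*$ has level $\alpha$.

Let $\delta\le\Delta\le2\delta$ and $N=3\Delta^2/(2\log L)$. Then $N=o(L^{2/3})$ and $\log(L/N)\sim\frac13\log L$. For $k\le N$, we have $k\log(eL/k)\le k\log(L/N)+N$. Since $D^2\log(3D)=o(\log L)$, (2) yields
$$x_k\le\Delta^2\{k/(2N)+o(1)\}.$$
The $k$th threshold is therefore at most $\Delta\{\sqrt{k/N}+o(1)\}$, uniformly in $k\le N$.

Let $\Pi$ be the orthogonal projection onto vectors that vanish on $[1,k_0]$ and are constant on cells. Such geometric partitions were used by Birgé (1987). A cell with first index $i_1$ and last index $i_2>i_1$ has at most $2(e^{1/D}-1)i_1$ elements. The squared approximation error on that cell is at most
$$2(e^{1/D}-1)\,i_1(w_{i_1}^2-w_{i_2}^2)\le2(e^{1/D}-1)\sum_{i_1\le i<i_2}i(w_i^2-w_{i+1}^2).$$
With $w_{n+1}=0$, we have $\sum_ii(w_i^2-w_{i+1}^2)=1$. Hence $|\Pi w|^2=1-o_p(1)$.

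Next consider the sum, over the blocks of one offset, of the norms of the restrictions of $f_k$. The block containing $k$ contributes at most one, and later blocks contribute zero. An earlier block ending at $k_0e^l$ contributes at most $(k_0e^l/k)^{1/2}$. Each integer $l$ belongs to exactly one offset, so the average of the sum over offsets is at most $1+3/D$.

Apply this to $\bar w=\sum\mu_kf_k$, and note that $\Pi$ is a contraction on each block. For some offset, the block norms $y_1\ge y_2\ge\cdots$ of $\Pi w$ satisfy
$$\sum y_j\le(1+3/D)\,m(w). \tag{9}$$

Fix $\epsilon\in(0,1/2)$, and work on the event $|\Pi w|^2\ge1-\epsilon$. Put $S_k=y_1^2+\dots+y_k^2$.

*Case 1: $S_k>\sqrt{k/N}+\epsilon$ for some $k$.* Then $k\le N$. The normalized restriction of $\Pi w$ to its $k$ largest blocks has inner product $\sqrt{S_k}$ with $w$. So some $a\in\mathcal N_k$ has $\langle a,w\rangle\ge\sqrt{S_k}-1/D$. Since $\Delta\to\infty$, (5) shows that the scan rejects with probability tending to one.

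*Case 2: $S_k\le M_k:=\min\{\sqrt{k/N}+\epsilon,|\Pi w|^2\}$ for all $k\ge1$.* With $M_0=0$, the sequence $M_k$ is concave. Its increments therefore majorize $(y_k^2)$. Karamata's inequality for the square root gives
$$\sum y_k\ge\sum_k\sqrt{M_k-M_{k-1}}\ge\sum_{2\le k\le(1-2\epsilon)^2N}(4kN)^{-1/4}\sim(1-2\epsilon)^{3/2}\sqrt{8N/9}.$$
By (8) and (9),
$$\Delta\langle a^*,w\rangle^2\ge\{1+o(1)\}(1-2\epsilon)^3\,\frac{32\Delta N}{9L}\ge(1-2\epsilon)^3c+o(1).$$
By (5), the conditional power is at least $\Phi\{-z_\alpha+(1-2\epsilon)^3c\}-o(1)$.

The same lower bound thus holds in both cases. Let $\epsilon\to0$. $\square$

### B4: Proof of Theorem 3, Upper Bound on Power

In this section we write $\delta$ for $\delta_+$, which does not change $c$.

*The prior.* Fix $\epsilon\in(0,1)$ and set
$$N=\Big\lceil\frac{3(1+\epsilon)\delta^2}{2\log L}\Big\rceil,\qquad \Psi(x)=\min(x/\epsilon,\sqrt x),\qquad \mu_j^2=\Psi\Big(\frac jN\Big)-\Psi\Big(\frac{j-1}N\Big)$$
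for $1\le j\le N$, with $\mu_j>0$. Then $N=L^{2/3+o(1)}$ and $\sum\mu_j^2=1$. By concavity of $\Psi$,
$$\frac1{2N}\le\mu_j^2\le\frac1{\epsilon N},\qquad \sum_{j\in S}\mu_j^2\le\sqrt{|S|/N}\quad\text{for every }S\subset\{1,\dots,N\}. \tag{10}$$
The sum $m=\sum\mu_j$ satisfies
$$\frac m{\sqrt N}\to\int_0^1\sqrt{\Psi'}\le\sqrt{8/9}+\epsilon^{3/2}.$$
Consequently $4\delta m^2/L$ converges to some $\lambda$ with
$$0<\lambda\le c(1+\epsilon)(1+2\epsilon^{3/2})^2. \tag{11}$$

Inside $[0,L-2G]$, place $N$ intervals separated by gaps of length $G$, with lengths
$$\ell_j=\{L-(N+1)G\}\mu_j/m=L^{1/3+o(1)}.$$
Draw $y_j$ uniformly from the $j$th interval, independently over $j$. Put
$$n_j=\lceil ne^{-y_j}\rceil,\qquad v=\sum_j\mu_jf_{n_j},\qquad v_S=\sum_{j\in S}\mu_jf_{n_j}.$$

Let $v'$ be an independent copy of $v$. Rounding, and inner products between different intervals, contribute $O(Ne^{-G/2})$. Up to negligible errors, uniformly in $S$, we therefore have
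$$|v_S|^2=\langle v_S,v\rangle=\sum_{j\in S}\mu_j^2,\qquad \langle v_S,v'\rangle=\sum_{j\in S}\mu_j^2e^{-|y_j-y_j'|/2}. \tag{12}$$
Lemmas 3 and 4 apply to every $v$ in the support of this prior. It remains to bound the average of $E_v\varphi_n$ over $v$.

*Truncation.* Let $\Gamma_v$ be the event that
$$q(v_S)\le\delta\langle v_S,v\rangle^2+3\sqrt N\quad\text{for all }S.$$
By (3) and (6), $P_v(\Gamma_v^c)\le2^Ne^{-N}$ for large $n$. Let $\tilde\Lambda$ be the prior average of $\Lambda_v1_{\Gamma_v}$. We claim that
$$\limsup E_0\tilde\Lambda^2\le e^{\lambda^2}. \tag{13}$$
Define $R=\sum_j\mu_j^2e^{-|y_j-y_j'|/2}$. We split the average over $(v,v')$ according to whether $R\le\eta:=\epsilon/8$.

*Small overlaps.* The variable $R$ is a sum of independent terms in $[0,1/(\epsilon N)]$. Its mean $r$ satisfies
$$r\sim\sum_j4\mu_j^2/\ell_j\sim4m^2/L=L^{-1/3+o(1)}.$$
Its variance is at most $r/(\epsilon N)=o(r^2)$. Hence $\delta R\to\lambda$ in probability.

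For $x\ge r$, Chernoff's bound gives $P(R\ge x)\le(er/x)^{\epsilon Nx}$. Since $\delta^2/N\le\frac23\log L$, the inequality
$$\log\{x/(er)\}\ge2\delta^2x/(\epsilon N)$$
holds at $x=e^2r$ and at $x=\eta$ for large $n$. By concavity it holds between these points. Thus
$$P(R\ge x)\le e^{-2\delta^2x^2}\qquad(e^2r\le x\le\eta).$$
By (7) and (12),
$$E_0\Lambda_v\Lambda_{v'}=\exp[\{1+o(1)\}\delta^2R^2+o(1)].$$
The tail bound makes this variable uniformly integrable on $\{R\le\eta\}$. The contribution of this event to $E_0\tilde\Lambda^2$ is therefore at most $e^{\lambda^2}+o(1)$.

*Large overlaps.* Suppose $R>\eta$, and let $S=\{j:|y_j-y_j'|\le\log L\}$. Indices outside $S$ contribute at most $L^{-1/2}$ to $R$. By (10) and (12),
$$|S|\ge\epsilon\eta N/2,\qquad \langle v_S,v'\rangle=\langle v,v'\rangle+o(1).$$
The definition of $\Gamma_v$ implies
$$1_{\Gamma_v}\le\exp\{\delta^2\langle v_S,v\rangle^2+3\delta\sqrt N-\delta q(v_S)\}.$$

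If $K$ is symmetric, with rank at most three and norm $O(\delta)$, the chi-squared moment generating function gives
$$\log E_0\exp\Big\{\frac{\operatorname{tr}(V^TKV)-p\operatorname{tr}K}{\sqrt{2p}}\Big\}=\tfrac12\|K\|_F^2+O(\delta^3/\sqrt p).$$
Use this with (7). Since $\delta=o(\sqrt p)$ and $\sqrt N=o(\delta)$,
$$\begin{aligned}
\log E_0\Lambda_v\Lambda_{v'}1_{\Gamma_v}
&\le\tfrac12\delta^2\|vv^T+v'v'^T-v_Sv_S^T\|_F^2-\delta^2+\delta^2\langle v_S,v\rangle^2+o(\delta^2)\\
&=\delta^2\big\{\tfrac12|v_S|^4+\langle v,v'\rangle^2-\langle v_S,v'\rangle^2+o(1)\big\}\\
&\le\frac{|S|\log L}{3(1+\epsilon)}+o(N\log L).
\end{aligned}$$
The last step uses (10).

The probability that $S$ equals a given set $S_0$ is at most
$$\prod_{j\in S_0}\frac{2\log L}{\ell_j}=\exp\big[-\{\tfrac13+o(1)\}|S_0|\log L\big].$$
There are at most $2^N$ such sets, each of size at least $\epsilon\eta N/2$. Their total contribution is at most $2^N\exp(-c_\epsilon N\log L)$ for some $c_\epsilon>0$. This tends to zero and proves (13).

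*Conclusion.* Put $\Lambda^*=\exp\{\lambda q(a^*)-\lambda^2/2\}$. Then $E_0\Lambda^{*2}\to e^{\lambda^2}$.

For every $v$ in the prior, $\delta\langle a^*,v\rangle^2=\delta m^2/|a^\circ|^2\to\lambda$. By (6), $q(a^*)$ converges to $N(\lambda,1)$ under $P_v$, uniformly in $v$. Since $P_v(\Gamma_v)\to1$, Fatou's lemma gives
$$\liminf E_0\tilde\Lambda\Lambda^*\ge e^{\lambda^2}.$$
Together with (13), this yields $E_0(\tilde\Lambda-\Lambda^*)^2\to0$.

The average power of $\varphi_n$ is therefore $E_0\varphi_n\Lambda^*+o(1)$. By the Neyman–Pearson lemma, it is at most $\Phi(-z_\alpha+\lambda)+o(1)$. Use (11) and let $\epsilon\to0$. $\square$

### B5: Proof of Theorem 4

We adapt the use of Ramsey's theorem for order-invariant decision trees by Moran, Snir and Manber (1985). Fix $n$, $p$, a test $\varphi$ and $\zeta>0$. Let $Q_0$ be the law of a standard normal sample. Let $Q_1$ be the law of $(X_i)$ under the prior of B4 and Lemma 3. Both are exchangeable, so we may assume that $\varphi$ is symmetric in the observations.

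Under $Q_j$, the ordered norms and their signs have a joint density. Choose sufficiently many short consecutive intervals $C_1<\dots<C_M$, starting at zero. For $j=0,1$, that density is then within $\zeta$ in $L^1$ of
$$\sum_I g_{j,I}(u_1,\dots,u_n)\times\{\text{uniform density on }C_{m_1}\times\dots\times C_{m_n}\}.$$
Here $I=\{m_1<\dots<m_n\}$ ranges over the $n$-subsets of $\{1,\dots,M\}$, and the $g_{j,I}$ are nonnegative and integrable.

For positive integers $K=\{k_1<\dots<k_n\}$, define the signed-rank test
$$\psi_K(u_1,\dots,u_n)=E\,\varphi(R_1u_1,\dots,R_nu_n),$$
where the $R_i$ are independent and uniform on $(k_i,k_i+1]$. Colour $K$ by the list of all integrals $\int\psi_Kg_{j,I}$, rounded down to multiples of $\zeta/\binom Mn$. There are finitely many colours. Ramsey's theorem gives integers $k_1<\dots<k_M$ all of whose $n$-subsets have the same colour.

Let $H$ map each $C_m$ increasingly and linearly onto $(k_m,k_m+1]$, and continue it increasingly beyond $C_M$. If $K_0$ is any one of these $n$-subsets, then
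$$|E_{Q_j}\varphi(Y_1,\dots,Y_n)-E_{Q_j}\psi_{K_0}|\le3\zeta,\qquad j=0,1.$$
Take $\zeta=1/n$. Then $\psi_{K_0}$ has size at most $\alpha+3/n$, and B4 bounds its power under $Q_1$. This proves the upper bound. Attainability follows from Theorem 3, because $\varphi_n^*$ is invariant under $H$. $\square$
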